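# Distribution-Free Analysis of Web Experiments Using Standardized Effect Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Web experiments are often monitored with a mixture sequential probability ratio test (mSPRT) computed from an estimate and its standard error. The existing guarantees for this practice require moment conditions, which are doubtful for outcomes such as revenue.

In this paper we find the worst-case type I error of the tests of mean difference in Fellows (2017), over all outcome distributions and all priors. With two equally allocated arms and a prior scaled by the average within-arm variance, the worst case after a long burn-in is $(1+o(1))\alpha$ as the level $\alpha$ tends to zero. The burn-in does not depend on the distribution or the prior. For either of the other proposed scales, any unequal allocation, or three or more arms, the worst case is 1 at every level. The main tool is a boundary crossing inequality for self-normalized sums that has the Brownian leading constant and needs no moments.

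## 1 Introduction

An A/B testing platform applies one procedure to thousands of metrics. Some are conversions that almost never occur, and others are dominated by a few exceptional users. Since nobody checks a normal approximation for each metric, it is the worst outcome distribution that determines what the platform can promise.

Fellows (2017) builds sequential tests by inserting an estimator and its estimated covariance into a normal mixture likelihood ratio. So that one prior can serve many metrics, he suggests placing it on a Cohen's D effect size, standardized by either the baseline variance or the average variance of the arms. Under a null distribution with finite variance these choices have the same limit, and differ from a prior on the raw difference only by a change of units. We ask whether any of the three versions keeps its level for *every* outcome distribution. It turns out that the scale decides the matter. Exactly one combination of scale and design has a worst-case error below 1, and for that combination the nominal level is correct to first order.

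Section 2 describes the tests and earlier work. Section 3 proves the boundary crossing inequality, and Section 4 applies it to an arbitrary prior. Section 5 determines the worst-case error of each version of the test.

## 2 Preliminaries: Mixture Tests with an Estimated Scale

User $i$ is assigned to arm $Y_i\in\{1,\dots,m\}$ independently, with positive probabilities $q=(q_1,\dots,q_m)$, and has outcome $X_i$. Our null hypothesis is that the arms are identical, so the $X_i$ are independent draws from some distribution $F$ and are independent of the assignments.

After $n$ users, let $n_j$, $\hat\mu_j$ and $\hat\sigma_j^2$ be the size, mean and variance of arm $j$, and let $v_j=\hat\sigma_j^2/n_j$. The differences $\hat\beta_n=(\hat\mu_j-\hat\mu_1)_{j\ge2}$ have estimated covariance $\hat\Sigma_n=\mathrm{diag}(v_2,\dots,v_m)+v_1\mathbf 1\mathbf 1^T$. Given a prior probability measure $g$, the test rejects once

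$$
\Lambda_n=\frac{\int\phi(\hat\beta_n\mid \hat s_n\delta,\hat\Sigma_n)\,g(d\delta)}{\phi(\hat\beta_n\mid0,\hat\Sigma_n)}\ge\frac1\alpha ,
$$

where $\phi$ is the normal density. We set $\Lambda_n=1$ if $\hat\Sigma_n$ is singular or undefined. Fellows (2017) considers three scales:

- the *raw* scale $\hat s_n=1$, also used by Johari et al. (2022);
- the *baseline* scale $\hat s_n=\hat\sigma_1$;
- the *averaged* scale $\hat s_n^2=m^{-1}\sum_j\hat\sigma_j^2$.

With two arms, $\Lambda_n=B_g\big(\hat s_n^2/\hat\Sigma_n,\ \hat\beta_n/\hat\Sigma_n^{1/2}\big)$, where

$$
B_g(t,r)=\int\exp\big(\delta\sqrt t\,r-\delta^2t/2\big)\,g(d\delta).
$$

For normal data with known variance such mixtures are martingales, and Ville's inequality bounds the type I error by $\alpha$ (Robbins, 1970; Robbins and Siegmund, 1970). Exact versions for normal data with unknown variance are given by Lai (1976) and Wang and Ramdas (2023). Outside the normal model, Bibaut et al. (2022) and Waudby-Smith et al. (2024) establish validity as the burn-in grows. Waudby-Smith, Kennedy and Ramdas (2023) make this uniform over classes with a bounded $(2+\eta)$th moment and a variance bounded away from zero. No such class contains all Bernoulli distributions, or any distribution with infinite variance.

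Symmetry can take the place of moments. At a fixed sample size this goes back to Efron (1969) and Eaton (1970), and Pinelis (2012) obtained a bound that is asymptotic to the normal tail. The sequential bounds of de la Peña et al. (2004) also need no moments. Their boundary, however, is a function of the sum of squares in a unit fixed beforehand, while a standardized prior gives a boundary that is a function of $n$. For boundaries of this second kind, Griffin and Kuelbs (1991) and Csörgő et al. (2003) give laws of the iterated logarithm and integral tests. These decide whether crossings occur infinitely often, but do not bound the chance of a crossing.

We study the following quantity, in which the supremum is taken before the limit.

**Definition 1.** The worst-case size of the test, for a given scale and allocation, is

$$
\mathcal S(\alpha)=\lim_{n_0\to\infty}\ \sup_{F,\,g}\ P_F\big(\Lambda_n\ge1/\alpha\text{ for some }n\ge n_0\big).
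$$

Throughout, $Z$ is standard normal with density $\phi(\cdot)$, $0/0=0$, and $C$ is an absolute constant that may change from line to line. We write

$$
L=\log(1/\alpha),\qquad \omega(\alpha)=\frac{\log(2+L)}{\sqrt L}.
$$

The function $\omega$ is increasing in $\alpha$ and tends to zero as $\alpha\to0$.

## 3 Sequences of Self-Normalized Sums

**Definition 2.** Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, independent of random weights $x_1,x_2,\dots$. Put

$$
S_n=\sum_{i\le n}\epsilon_ix_i,\qquad V_n=\sum_{i\le n}x_i^2,\qquad R_n=\frac{S_n}{\sqrt{V_n}} .
$$

The sequence $R_n$ is *evenly weighted* if $E(x_n^2/V_n)\le1/n$ for every $n$.

Exchangeable weights have this property, because the $n$ ratios $x_i^2/V_n$ have the same mean and sum to at most one. In particular, self-normalized sums of any independent, identically distributed symmetric variables are evenly weighted.

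We use a comparison of the type introduced by Eaton (1970). If $f$ has polynomial growth and a convex second derivative, then

$$
Ef(a+x\epsilon_1)\le Ef(a+xZ). \tag{1}
$$

Indeed, the function $u\mapsto\frac12[f(a+\sqrt u)+f(a-\sqrt u)]$ has the nondecreasing derivative $\frac14\int_{-1}^1f''(a+y\sqrt u)\,dy$. Jensen's inequality with $u=x^2Z^2$ then gives (1).

**Theorem 1.** *There is an absolute constant $b_0$ with the following property. Let $R_n$ be evenly weighted, let $b_*\ge b_0$, and let $b:\mathbb R\to[b_*,\infty)$ be continuously differentiable with $b(s)\to\infty$ as $s\to-\infty$. Then*

$$
P\big(R_n\ge b(\log n)\text{ for some }n\big)\le\Big(1+\frac{C\log b_*}{b_*^2}\Big)\int\frac b2\,\phi(b)\,ds+C\int(\log b)\,\phi(b)\,|b'|\,ds .
$$

The first integral is the one in Kolmogorov's test for Brownian motion. The proof detects a crossing through the time subsequently spent above the boundary, as in the sojourn method for Gaussian processes (Berman, 1992).

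**Proof:** We condition on all of the weights and construct a nonnegative supermartingale that is close to 1 or larger at any crossing.

*Construction.* For $v>0$ and real $y$, let

$$
M_n^{v,y}=\mathbf 1(V_n\le v)\;E_Z\Big(\frac{S_n+\sqrt{v-V_n}\,Z}{\sqrt v}-y\Big)_+^3 .
$$

The expectation, as a function of $S_n$, has a convex second derivative. By (1), $M^{v,y}_n$ is a supermartingale. For $y>0$ its initial value is

$$
M_0^{v,y}=\int_0^\infty w^3\phi(y+w)\,dw\le\frac{6\phi(y)}{y^4}.
$$

Put $h(y)=64y^{-2}\log y$, which is decreasing for $y\ge b_*$. Let $E_y$ be the union of the intervals $[\log V_n,\ \log V_n+h(y)]$ over all $n$ with $V_n>0$ and $b(\log n)\le y$. This set depends only on the weights, so

$$
M_n=\int_{b_*}^\infty\frac{y^6}{12}\int_{E_y}M_n^{e^r,y}\,dr\,dy
$$

is also a supermartingale whenever $M_0<\infty$. Writing $|\cdot|$ for Lebesgue measure,

$$
M_0\le\int_{b_*}^\infty\frac{y^2}2\phi(y)\,|E_y|\,dy .
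$$

*Initial value.* Fix $y$ and write $h=h(y)$. Consider, in increasing order, the consecutive integers $n$ whose logarithms lie in one component of $\{s:b(s)\le y\}$. The first adds at most $h$ to $|E_y|$. Each later one with $V_n>0$ adds at most

$$
\min\{h,\ \log(V_n/V_{n-1})\}\le(1+h)\,x_n^2/V_n,
$$

where we used $1-e^{-d}\ge d/(1+d)$. The sum of $1/n$ over these later integers is at most the length of the component.

Every component begins at a point where $b=y$. If $c(y)$ is the number of such points, even weighting therefore gives

$$
E|E_y|\le(1+h(y))\,|\{b\le y\}|+h(y)\,c(y).
$$

Now $\int_b^\infty y^2\phi(y)\,dy\le(1+b^{-2})\,b\phi(b)$. Also, the area formula gives $\int f(y)c(y)\,dy=\int f(b)|b'|\,ds$ for $f\ge0$. Hence

$$
EM_0\le(1+h(b_*))(1+b_*^{-2})\int\frac b2\phi(b)\,ds+32\int(\log b)\,\phi(b)|b'|\,ds. \tag{2}
$$

*Value at a crossing.* Suppose $R_n\ge b$, where now $b=b(\log n)$. Put $h=h(2b)$ and $\kappa(w)=\int_0^b(w-y)_+^3\,dy$. For each $y\in[b,2b]$, the set $E_y$ contains $[\log V_n,\log V_n+h]$. Thus

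$$
M_n\ge\frac{b^6}{12}\int_0^hE\,\kappa\big(e^{-r/2}b+\sqrt{1-e^{-r}}\,Z-b\big)\,dr .
$$

The argument of $\kappa$ equals $\sqrt{1-e^{-r}}\,\big(Z-b\sqrt{\tanh(r/4)}\big)$. Since $1-e^{-r}\ge re^{-r/2}$ and $\tanh(r/4)\le r/4$, its positive part is at least $e^{-r/4}(W_r)_+$, where $W_r=\sqrt rZ-br/2$. Moreover $\kappa(\theta w)\ge\theta^4\kappa(w)$ for $0<\theta\le1$. It follows that

$$
M_n\ge e^{-h}\,\frac{b^6}{12}\int_0^hE\kappa(W_r)\,dr .
$$

Brownian motion with drift $-b/2$ has expected occupation density $(2/b)e^{-bw}$ at $w>0$, so

$$
\frac{b^6}{12}\int_0^\infty E\kappa(W_r)\,dr=\frac{b^5}{6}\int_0^\infty\kappa(w)e^{-bw}\,dw=1-e^{-b^2}.
$$

We have $\kappa(w)\le w_+^4/4\le Cb^{-4}e^{bw/2}$ and $Ee^{bW_r/2}=e^{-b^2r/8}$. The part of the left side coming from $r>h$ is therefore at most $Ce^{-b^2h/8}=C(2b)^{-2}$.

Thus $M_n\ge1-Cb_*^{-2}\log b_*$ at any crossing. Apply Ville's inequality given the weights, take expectations, and use (2). $\blacksquare$

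## 4 Arbitrary Priors

Different priors give very different boundaries, from straight lines to curves of iterated logarithm type. The next result covers all of them with one error term.

**Theorem 2.** *If $R_n$ is evenly weighted, then for every prior $g$ on $\mathbb R$ and every $\alpha\in(0,1)$,*

$$
P\big(B_g(n,R_n)\ge1/\alpha\text{ for some }n\ge1\big)\le\alpha\,\big(1+C\omega(\alpha)\big).
$$

**Proof:** By enlarging $C$ we may assume that $\alpha$ is small. When $R_n\ge0$, the effects $\delta\le0$ contribute at most 1 to $B_g$. A rejection then implies a rejection by the test with prior $g(\cdot\mid\delta>0)$ and level $g(0,\infty)\,\alpha/(1-\alpha)$. The case $R_n<0$ is symmetric. Since the two levels sum to at most $\alpha/(1-\alpha)$, it suffices to treat priors on $(0,\infty)$.

*The boundary.* Write $t=e^s$ and define the smooth function $b(s)$ by $B_g(t,b(s))=1/\alpha$. The test rejects when $R_n\ge b(\log n)$. As $B_g(t,r)\le e^{r^2/2}$, we have $b\ge b_*:=\sqrt{2L}$. For fixed $r$, $B_g(t,r)$ tends to 1 as $t\to0$ and to 0 as $t\to\infty$. Hence $b(s)\to\infty$ as $|s|\to\infty$.

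The function $\psi(t)=\sqrt t\,b(\log t)$ is concave, because the region below it is a sublevel set of the convex function $\int e^{\delta y-\delta^2t/2}g(d\delta)$ (see also Lerche, 1986). Being positive, it satisfies $0\le t\psi'\le\psi$. Primes on $\psi$ refer to $t$, and all other primes refer to $s$. From $\sqrt t\,\psi'=b/2+b'$ and $t^{3/2}\psi''=b''-b/4$ we obtain

$$
|b'|\le b/2,\qquad b''\le b/4. \tag{3}
$$

Let $\nu(ds)=\frac b2\phi(b)\,ds$ on $[-K,K]$, and let $I_K$ be its total mass. Integrate the identity $(\phi(b)b')'=\phi(b)b''-b\phi(b)b'^2$ over $[-K,K]$. By (3) the boundary terms vanish as $K\to\infty$, and

$$
\int b'^2\,d\nu\le\frac{I_K}4+o(1),\qquad \int|b'|\,d\nu\le\frac{I_K}2+o(1). \tag{4}
$$

The second bound follows from the first because $|b'|\le b'^2+1/4$. In view of Theorem 1 and (4), it remains to show that

$$
\lim_{K\to\infty}I_K\le\alpha\,(1+C/b_*). \tag{5}
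$$

*The integral.* Let $G=\{s\in[-K,K]:|b'|\le b/10\}$. By (4),

$$
I_K-\nu(G)\le25I_K/b_*^2+o(1).
$$

For $\delta>0$ define $z=\delta\sqrt t$, $\xi=b-z$ and $\ell=zb-z^2/2$. Then $\phi(\xi)=\phi(b)e^\ell$ and $\int e^\ell g(d\delta)=1/\alpha$, so

$$
\nu(G)=\alpha\int\Big[\int_G\frac b2\phi(\xi)\,ds\Big]g(d\delta). \tag{6}
$$

Fix $\delta$. By concavity, the sets $H_1=\{s:\psi'<\delta\}$ and $H_2=\{s:\psi'\ge\delta\}$ are intervals.

On $H_1$ we have $b/2+b'<z$, so $\xi'=b'-z/2<-\xi/2$. From (3) we also have $\xi'\le\xi/2$. Hence $\xi$ is nonincreasing on $H_1$. On $G\cap H_1$ we have $z\ge0.4b$ and $-\xi'\ge b_*/10$, and therefore

$$
\frac b2=-\xi'+\frac\xi2+b'\le(-\xi')\Big(1+\frac{5|\xi|}{b_*}\Big)+|b'| .
$$

Changing variables to $\xi$ gives

$$
\int_{G\cap H_1}\frac b2\phi(\xi)\,ds\le1+\frac{5}{b_*}+\int_{-K}^K|b'|\,\phi(\xi)\,ds .
$$

On $H_2$ we have $\ell'=t\delta(\psi'-\delta/2)\ge z\sqrt t\,\psi'/2\ge0$. On $G\cap H_2$ this gives $\ell'\ge zb/5\ge\ell/5$, and there we also have $z\le0.6b$. The part of $G\cap H_2$ where $\ell\le1$ contributes at most $eI_K$ to the inner integral in (6). On the remaining part $\ell'\ge1/5$. Using $\xi\ge0.4b$ and $\ell\le b^2/2$,

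$$
\frac b2\phi(\xi)\le\frac C{b_*}e^{-b^2/20}\le\frac C{b_*}e^{-\ell/10}.
$$

Changing variables to $\ell$ shows that this part contributes at most $C/b_*$.

Insert these bounds into (6). The term containing $|b'|$ becomes $\int_{-K}^K|b'|\phi(b)\,ds$, which is at most $I_K/b_*+o(1)$ by (4). We arrive at

$$
I_K\le\alpha\Big(1+\frac C{b_*}\Big)+\Big(e\alpha+\frac1{b_*}+\frac{25}{b_*^2}\Big)I_K+o(1).
$$

This implies (5). $\blacksquare$

Because the leading constant is 1, a maximum sample size can absorb the error term entirely.

**Corollary 1.** *Let $R_n$ be evenly weighted, let $\delta_0=\sqrt{L/(18N)}$, and let $w=g[-\delta_0,\delta_0]$. Then*

$$
P\big(B_g(n,R_n)\ge1/\alpha\text{ for some }n\le N\big)\le\alpha\,\big(1-w+C\omega(\alpha)\big).
$$

**Proof:** Again take $\alpha$ small. The effects $|\delta|\le\delta_0$ contribute at most $\exp(\delta_0\sqrt n|R_n|)$ to $B_g$. If this exceeds $\alpha^{-1/2}$ for some $n\le N$, then

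$$
6\delta_0\sqrt n\,|R_n|-18\delta_0^2n\ge2L .
$$

By Theorem 2 with the uniform prior on $\pm6\delta_0$, that event has probability at most $C\alpha^2$. Otherwise the rest of the prior, which has mass $1-w$, must contribute at least $(1-\sqrt\alpha)/\alpha$. Apply Theorem 2 to it after normalizing. $\blacksquare$

For example, take $g=\mathcal N(0,\tau^2)$ and stop after at most $KL/\tau^2$ observations, for any fixed $K$. Then $w$ is bounded below in terms of $K$. For all $\alpha$ below a threshold depending only on $K$, the type I error is at most $\alpha$, whatever $\tau$ and the distribution of the weights.

The factor in Theorem 2 cannot be removed at all levels. Let $g$ be a point mass at $0.6$, let $\alpha=e^{-0.4}<0.671$, and let $x_i=U_i^{-p}$ with $U_i$ independent and uniform on $(0,1)$. As $p\to\infty$, $R_n$ tends to the sign attached to the largest weight so far, and $R_n=1$ causes a rejection for each $n\le4$. Records occur independently with probabilities $1/n$. The limiting rejection probability is thus at least $1-\prod_{n\le4}(1-\frac1{2n})>0.726$.

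## 5 Applications in Online Testing

### 5.1 Two Equally Allocated Arms

If users are randomized in pairs, the differences within pairs are symmetric under the null hypothesis, however skewed $F$ may be. Theorem 2 and Corollary 1 then apply to their self-normalized sum with no burn-in. The statistic $\Lambda_n$ is unpaired and centers each arm at its own mean, so it requires a further step.

**Theorem 3.** *Let $m=2$ and $q=(\frac12,\frac12)$, and use the averaged scale. For all $F$, $g$, $\alpha$ and $n_0\ge2$,*

$$
P_F\big(\Lambda_n\ge1/\alpha\text{ for some }n\ge n_0\big)\le\alpha\big(1+C\omega(\alpha)\big)+Cn_0^{-1/6}\log n_0 .
$$

*Furthermore, $\alpha\le\mathcal S(\alpha)\le\alpha(1+C\omega(\alpha))$.*

**Proof:** We may assume that $n_0$ is large and $\alpha$ is small. All implied constants below are absolute. Let $\epsilon_i$ be $1$ in arm 2 and $-1$ in arm 1, and let $\bar X_n$ be the mean of all $n$ outcomes. The Helmert residuals are $H_1=0$ and

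$$
H_i=\sqrt{\tfrac{i-1}i}\,(X_i-\bar X_{i-1})=\sqrt{\tfrac i{i-1}}\,(X_i-\bar X_i).
$$

They satisfy

$$
Q_n:=\sum_{i\le n}(X_i-\bar X_n)^2=\sum_{i\le n}H_i^2 .
$$

Exchangeability gives $E(H_n^2/Q_n)\le1/(n-1)$. Hence

$$
R_{n-1}=Q_n^{-1/2}\sum_{i\le n}\epsilon_iH_i
$$

is evenly weighted, with weights $x_i=H_{i+1}$. We compare $\Lambda_n$ with $B_g(\frac{n-1}4,R_{n-1})$.

*Centering.* Let $\Gamma_n=\sum_{i\le n}(X_i-\bar X_n-H_i)^2$. Given the unordered values $X_1,\dots,X_n$, a contrast $\sum c_iX_i$ with $\sum c_i=0$ has second moment $Q_n\sum c_i^2/(n-1)$. Summing over the $n$ contrasts in $\Gamma_n$ gives

$$
E\frac{\Gamma_n}{Q_n}\le\frac2{n-1}\sum_{i=2}^n\Big(1-\sqrt{1-1/i}\Big)\le\frac{2\log n}{n-1}.
$$

Apply Markov's inequality at each square $N\ge\lfloor\sqrt{n_0}\rfloor^2$. Outside an event of probability $Cn_0^{-1/6}\log n_0$, we have $\Gamma_N\le N^{-1/3}Q_N$ at all of these squares.

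Now let $n\ge n_0$, and let $N$ be the largest square not exceeding $n$. For $N\le i\le n$, the Cauchy–Schwarz inequality gives $(\bar X_i-\bar X_n)^2\le Q_n(1/N-1/n)$. For $i>N$ we also have $|X_i-\bar X_i-H_i|\le|H_i|/N$. Since $n-N\le2\sqrt N$, the triangle inequality yields

$$
\sqrt{\Gamma_n}\le\sqrt{\Gamma_N}+\sqrt{Q_n(n-N)/N}+\sqrt{Q_n}/N\le Cn^{-1/6}\sqrt{Q_n}.
$$

*Studentizing.* Given the outcomes, each of

$$
n^{-1/2}\sum_{i\le n}\epsilon_i,\qquad R_{n-1},\qquad\Gamma_n^{-1/2}\sum_{i\le n}\epsilon_i(X_i-\bar X_n-H_i)
$$

exceeds $2\sqrt{\log n}$ in absolute value with probability at most $2n^{-2}$, by Hoeffding's inequality. We discard these events for all $n\ge n_0$, at a cost of $C/n_0$.

There is no rejection when $Q_n=0$, so suppose $Q_n>0$. The sum

$$
U_n=\sum_{i\le n}\epsilon_i(X_i-\bar X_n)=\frac{2n_1n_2}{n}\hat\beta_n
$$

then satisfies $U_n/\sqrt{Q_n}=R_{n-1}+O(n^{-1/6}\sqrt{\log n})$. The two within-arm sums of squares total $Q_n-nU_n^2/(4n_1n_2)$. Consequently $n_j$, $\hat\Sigma_n$ and $\hat s_n^2$ equal $n/2$, $4Q_n/n^2$ and $Q_n/n$ respectively, up to factors $1+O(\sqrt{\log n/n})$. Thus $\Lambda_n=B_g(t,r)$ with

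$$
t=\frac{n-1}4\Big(1+O\big(\sqrt{\log n/n}\big)\Big),\qquad r=R_{n-1}+O\big(n^{-1/6}\sqrt{\log n}\big). \tag{7}
$$

*Stability of the mixture.* Suppose $B_g(t,r)\ge1$. Let $z=\delta\sqrt t$, and let $\pi$ be the probability measure proportional to $e^{zr-z^2/2}g(d\delta)$. Then

$$
E_\pi(zr-z^2/2)=\log B_g(t,r)+\mathrm{KL}(\pi\,\|\,g)\ge0,
$$

so $E_\pi z^2\le4r^2$. By Jensen's inequality, for $\theta>0$ and any $\tilde r$,

$$
\log\frac{B_g(\theta^2t,\tilde r)}{B_g(t,r)}\ge-2|r|\,|\theta\tilde r-r|-2r^2|\theta^2-1| .
$$

Together with (7), this shows that a rejection at $n\ge n_0$ implies

$$
B_g\Big(\frac{n-1}4,R_{n-1}\Big)\ge\alpha^{-1}\exp\big(-Cn_0^{-1/6}\log n_0\big).
$$

Theorem 2, with the distribution of $\delta/2$ as the prior, proves the upper bounds.

For the lower bound, take $F$ normal and let $g$ be a point mass at $\delta\downarrow0$. With $n=\lfloor4t/\delta^2\rfloor$, the process $\log\Lambda_n$ converges weakly, on compact subsets of $t>0$, to Brownian motion with drift $-1/2$. The limit exceeds $L$ with probability $\alpha$. $\blacksquare$

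The proof is unchanged if the variances use the divisor $n_j$ in place of $n_j-1$. It therefore covers the standardized difference in proportions test of Fellows (2017), uniformly in the conversion rate. The burn-in is counted in users, and no minimum number of conversions is required.

### 5.2 Other Scales and Allocations

In all remaining cases, a new class of rare and large outcomes gives the test a fresh opportunity to reject, and these opportunities accumulate.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and a burn-in $n_0$.*

*(1) Let $m=2$ and $q=(\frac12,\frac12)$, and use the raw or the baseline scale. For every prior other than the point mass at zero, the supremum of the type I error over finitely supported $F$ is 1.*

*(2) Let $q\ne(\frac12,\frac12)$, which includes every design with $m\ge3$, and use any of the three scales. The supremum of the type I error over finitely supported $F$ and $g$ is 1.*

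*In both cases $\mathcal S(\alpha)=1$.*

**Proof:** We add atoms to the outcome distribution one at a time. Let $F_0$ be finitely supported, with mean $\mu_0$ and standard deviation $\sigma_0>0$. Fix $a\ne0$ and integers $k_j\ge0$ with sum $K\ge1$. Let each outcome equal $an$ with probability $K/n$, and otherwise be drawn from $F_0$.

Let $A_n$ be the event that, among the first $n$ users, each arm $j$ contains the outcome $an$ exactly $k_j$ times. As $n\to\infty$,

$$
P(A_n)\to\rho:=\prod_je^{-Kq_j}\frac{(Kq_j)^{k_j}}{k_j!}.
$$

Given $A_n$, the law of large numbers gives the following limits in probability:

$$
\hat\mu_j\to\mu_0+\frac{ak_j}{q_j},\qquad v_j\to\frac{a^2k_j}{q_j^2},\qquad\frac{\hat\sigma_j^2}n\to\frac{a^2k_j}{q_j}. \tag{8}
$$

If $k_1=0$, then also $\hat\sigma_1\to\sigma_0$.

The joint law of any fixed number of initial users converges in total variation to its law under $F_0$, both unconditionally and given $A_n$. So if an event $D$ depends on those users only, and $P(D_n\mid A_n)\to1$, then

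$$
\limsup_nP(D\setminus D_n)\le(1-\rho)\,P_{F_0}(D).
$$

We say that the stage succeeds if $D_n$, an event concerning the first $n$ users, occurs. Repeat the construction $J$ times with the same $k_j$ and with successively larger $n\ge n_0$. At each stage take $F_0$ to be the previous distribution and $D$ to be the event that all earlier stages failed. Under the final distribution, some stage succeeds with probability at least

$$
1-(1-\rho/2)^J. \tag{9}
$$

For part (1), choose $\delta_*\ne0$ in the support of $g$. Take $(k_1,k_2)=(0,K)$ and $a=s_0\delta_*/(2K)$, where $s_0=1$ for the raw scale and $s_0=\sigma_0$ for the baseline scale. By (8), given $A_n$,

$$
\Lambda_n\to\int\exp\Big(K\,\frac{\delta\delta_*-\delta^2/2}{\delta_*^2}\Big)g(d\delta)\ \ge\ e^{3K/8}\,g\big(|\delta-\delta_*|\le|\delta_*|/2\big). \tag{10}
$$

Fix $K$ so that the right side exceeds $1/\alpha$, and let success mean rejection at time $n$. Letting $J\to\infty$ in (9) proves part (1).

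For part (2), some arm has allocation probability $p<1/2$. Let $r$ be the probability vector that gives this arm mass $p-d$, for a small $d>0$, and is proportional to $q$ on the other arms. Take $a=1$ and positive $k_j$ with $k_j/K\to r_j$ as $K\to\infty$. By (8), given $A_n$,

$$
\hat\beta_n^T\hat\Sigma_n^{-1}\hat\beta_n=\min_\mu\sum_j\frac{(\hat\mu_j-\mu)^2}{v_j}\ \to\ \chi^2:=K-\Big(\sum_j\frac{q_j^2}{k_j}\Big)^{-1}.
$$

Direct calculation and Stirling's formula give $\chi^2/2=Kc_1+o(K)$ and $\log\rho=-Kc_2+o(K)$, where

$$
c_1=\frac{d^2}{2[p(1-p)-d(1-2p)]}=\frac{d^2}{2p(1-p)}+\frac{(1-2p)d^3}{2p^2(1-p)^2}+O(d^4),
$$

$$
c_2=\mathrm{KL}(r\,\|\,q)=\frac{d^2}{2p(1-p)}+\frac{(1-2p)d^3}{6p^2(1-p)^2}+O(d^4).
$$

Fix $d$ so that $c_1>c_2$, and put $J=\lceil e^{K(c_1+c_2)/2}\rceil$. Then $e^{\chi^2/2}>J/\alpha$ for large $K$, and $J\rho\to\infty$.

At each stage, (8) shows that $\hat\beta_n$ has a constant limit $\beta$ given $A_n$. It also shows that $\hat s_n/s_n\to1$ for a deterministic sequence $s_n$. Give prior mass $1/J$ to the effect $\beta/s_n$, and let success mean that this atom alone contributes more than $1/\alpha$ to $\Lambda_n$. Given $A_n$, its contribution tends to $e^{\chi^2/2}/J$, so (9) applies. Letting $K\to\infty$ proves part (2). $\blacksquare$

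The raw scale also fails for a single familiar distribution.

**Corollary 2.** *Let $m=2$ and $q=(\frac12,\frac12)$, and let $P(X_i>x)=1/x$ for $x\ge1$. With the raw scale and any prior other than the point mass at zero, the test rejects with probability one, for every level and burn-in.*

**Proof:** Choose $\delta_*$, $K$ and $a$ as in (10). By symmetry between the arms we may assume $a>0$. For $0<\eta<a$, consider the event that exactly $K$ of the first $n$ outcomes exceed $\eta n$, and that these all lie in arm 2 and in $[an,(a+\eta)n]$. Its probability has a positive limit.

Given this event, the other outcomes are independent and identically distributed, with mean $O(\log n)$ and second moment $\eta n$. For fixed $K$ and $a$, the inequalities of Chebyshev and Markov show that, for large $n$,

$$
|\hat\beta_n-2Ka|+|\hat\Sigma_n-4Ka^2|=O(\sqrt\eta)
$$

with conditional probability at least $1/2$. For small $\eta$, continuity and (10) give $\liminf_nP(\Lambda_n\ge1/\alpha)>0$.

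The event that $\Lambda_n\ge1/\alpha$ infinitely often thus has positive probability. It is invariant under finite permutations of the users, so by the Hewitt–Savage law it has probability one. $\blacksquare$

## 6 Discussion

Standardizing the prior was proposed as a convenience, but it also determines whether the test tolerates arbitrary outcomes. With an even split and the averaged scale, the boundary depends essentially on the number of users, and exchangeability limits how quickly new users can renew the statistic. With the raw or baseline scale, a few large outcomes return the boundary to an earlier, lower position. With other allocations, skewness changes the exponent of the tail probability.

Our guarantees concern the hypothesis of identical arms. They cannot extend to equality of means alone, for which no nontrivial distribution-free test exists (Bahadur and Savage, 1956). We have not optimized $C$, so the results give no useful numerical bound at $\alpha=0.05$. It remains open whether, for all sufficiently small $\alpha$, the factor $1+C\omega(\alpha)$ in Theorem 2 can be replaced by 1 without a maximum sample size.

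## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Berman, S. M. (1992). *Sojourns and Extremes of Stochastic Processes.* Wadsworth.

Bibaut, A., Kallus, N. and Lindon, M. (2022). Near-optimal non-parametric sequential tests and confidence sequences with possibly dependent observations. arXiv:2212.14411.

Csörgő, M., Szyszkowicz, B. and Wang, Q. (2003). Darling–Erdős theorem for self-normalized sums. *Ann. Probab.* 31.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.

Eaton, M. L. (1970). A note on symmetric Bernoulli random variables. *Ann. Math. Statist.* 41.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64.

Fellows, I. E. (2017). Analysis of large scale web experiments using sequences of estimators. arXiv preprint.

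Griffin, P. and Kuelbs, J. (1991). Some extensions of the LIL via self-normalizations. *Ann. Probab.* 19.

Johari, R., Koomen, P., Pekelis, L. and Walsh, D. (2022). Always valid inference: continuous monitoring of A/B tests. *Oper. Res.* 70.

Lai, T. L. (1976). On confidence sequences. *Ann. Statist.* 4.

Lerche, H. R. (1986). *Boundary Crossing of Brownian Motion.* Springer.

Pinelis, I. (2012). An asymptotically Gaussian bound on the Rademacher tails. *Electron. J. Probab.* 17.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41.

Wang, H. and Ramdas, A. (2023). Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance. arXiv:2310.03722.

Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.* 52.

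Waudby-Smith, I., Kennedy, E. H. and Ramdas, A. (2023). Distribution-uniform anytime-valid sequential inference. arXiv:2311.03343.
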